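# The Limits of Relaxed Decision Diagrams for Graph Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract** A relaxed decision diagram for graph coloring represents all independent sets of a graph, and possibly other sets. It yields a lower bound on the chromatic number through an integer network flow model. We ask how strong this bound can be when both the diagram and its variable ordering are chosen in the best possible way. For graphs with at most $n$ vertices and diagrams of width at most $W$, where $n<W\le 2^n$, we prove that the worst-case ratio between the chromatic number and the best bound is $\Theta(1+\log(n/\log W))$. The diagrams that attain this ratio are shown to exist, but are not computed efficiently. The matching limitation holds no matter how a diagram is compiled. In particular, for each fixed $k$ there are triangle-free graphs of bounded degree and chromatic number above $k$ for which a bound of 8 requires exponential size. We also determine where optimality proofs become expensive: width $n$ suffices for every graph of chromatic number at most 3, while for each fixed $k\ge4$ there are $k$-chromatic graphs that require width $2^{\Omega(n)}$.

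**Keywords** Graph coloring · Decision diagrams · Lower bounds

## 1 Introduction

To solve a graph coloring problem exactly, one must show that no coloring with fewer colors exists. Van Hoeve [10] proposed to do so with relaxed decision diagrams [1,3]. The paths of such a diagram include all independent sets of the graph. The least number of paths that partition the vertices is therefore a lower bound on the chromatic number, and it can be computed with an integer flow model. A key result of [10] is that a relaxed diagram can prove optimality while being exponentially smaller than the exact diagram with the same ordering.

That result describes the best case. In this work we consider the opposite side: *how much of the chromatic number can the best relaxed diagram of a given width be guaranteed to certify?* We allow any ordering and any diagram that contains all independent sets. The diagram need not arise from conflict separation or node merging, and its nodes need not carry state information. It may count vertices, compute hash values, or be tailored to the graph with unlimited effort. A limitation of these diagrams is thus a limitation of the flow formulation itself.

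The closest earlier work is by Brand and Held [7]. They showed that the linear relaxation of the flow model computes the fractional chromatic number on exact diagrams, and cannot exceed it on relaxed ones. This does not limit the integer model, which is NP-hard to solve [10] and can give stronger bounds. Exponential size lower bounds are known for diagrams that represent the independent sets exactly [6,13], and for diagrams that approximate certain Boolean functions with few errors [4]. They do not apply here, because a diagram can prove optimality even though almost all of its paths contain a conflict (Example 1). Lastly, resolution needs exponential size to refute the colorability of sparse random graphs [2]. Once their average degree is large enough, however, these graphs are easy in our setting, since a diagram of linear width can exploit their small independence number (Lemma 2).

**Contributions.** We prove 1) that the worst-case ratio between the chromatic number and the best bound of width $W$ is $\Theta(1+\log(n/\log W))$ for $n<W\le2^n$ (Theorem 4), 2) that there are graphs of arbitrarily large chromatic number on which a bound above 7 requires exponential size (Theorem 3), and 3) that 4 is the smallest chromatic number for which proving optimality can require exponential size (Corollary 1 and Theorem 2). As a consequence of the first result, raising the width from $n+1$ to $2^{n^{0.99}}$ improves the worst-case ratio by only a constant factor.

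## 2 Decision Diagrams and Flow Bounds

### 2.1 Definitions

Let $G=(V,E)$ be a simple graph with $n=|V|\ge1$. We write $\chi(G)$, $\chi_f(G)$, and $\alpha(G)$ for its chromatic number, fractional chromatic number, and independence number. We use $\log$ for the binary logarithm. Given an ordering $v_1,\dots,v_n$ of $V$, let $V_{<j}=\{v_1,\dots,v_{j-1}\}$ and $V_{\ge j}=V\setminus V_{<j}$.

As in [10], a *decision diagram* $D$ is a directed graph with layers $1,\dots,n+1$. The first layer consists of the root $r$ and the last of the terminal $t$. Every arc goes from one layer to the next and has label 0 or 1. Each node has at most one outgoing arc of each label, and lies on an $r$-$t$ path. The *size* $|D|$ is the number of nodes, and the *width* is the largest number of nodes in a layer.

A path *selects* $v_j$ if it leaves layer $j$ by a 1-arc. A set $X$ *leads from $u$ to $u'$* if some $u$-$u'$ path selects exactly $X$. The diagram *accepts* $X$ if $X$ leads from $r$ to $t$.

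**Definition 1** A decision diagram is *relaxed* for $G$ if it accepts every independent set of $G$.

Throughout, the ordering is part of the diagram. Our size lower bounds use only the following property.

**Lemma 1** *Let $D$ be relaxed, and let $Y\subseteq V_{<j}$ lead from $r$ to a node $u$ in layer $j$. If $Z\subseteq V_{\ge j}$ and $Y\cup Z$ is independent, then $Z$ leads from $u$ to $t$.*

*Proof* Some $r$-$t$ path selects $Y\cup Z$. The outgoing arcs of a node have distinct labels, so this path starts with the $r$-$u$ path that selects $Y$. □

### 2.2 Network Flow Model

The model of [10] has a variable $f_a$ for each arc $a$. It minimizes the value of an integer $r$-$t$ flow $f$ subject to

$$\sum_{a\text{ a 1-arc leaving layer }j} f_a=1\qquad\text{for } j=1,\dots,n. \tag{1}$$

We denote its optimal value by $F(D)$. By path decomposition, $F(D)$ is the least number of accepted sets that partition $V$.

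The implementation in [10] replaces the equalities (1) by inequalities "$\ge1$". We write $F^{\ge}(D)$ for the value of this covering model, and $F^{\rm LP}(D)$ for the value of its linear relaxation. Subsets of accepted sets need not be accepted, so we distinguish the two integer models. For a relaxed diagram,

$$F^{\rm LP}(D)\le F^{\ge}(D)\le F(D)\le\chi(G).$$

We prove all guarantees for $F^{\ge}$ or $F^{\rm LP}$, and all limitations for $F$. Our results therefore hold for both integer models.

## 3 Bounds from Counting

We first show what small diagrams can achieve. The construction is the usual decision diagram of a knapsack constraint.

**Lemma 2** *Let $w:V\to\mathbb Z_{\ge0}$ and an integer $M\ge1$ satisfy $w(I)\le M$ for all independent sets $I$. For every ordering there is a relaxed diagram $D$ of width at most $M+1$ with $F^{\rm LP}(D)\ge w(V)/M$.*

*Proof* Let each node record the weight selected so far, and omit the 1-arcs that would raise it above $M$. Merge the last layer into $t$. The resulting diagram accepts exactly the sets of weight at most $M$. Decompose a feasible flow into paths. Each vertex is covered at least once and each path has weight at most $M$, so $w(V)$ is at most $M$ times the flow value. □

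*Example 1* Let $G$ be an odd cycle, $w\equiv1$, and $M=(n-1)/2$. The diagram accepts half of all subsets of $V$, of which an exponentially small fraction is independent. Still, $F^{\rm LP}(D)>2$, so it proves optimality.

**Corollary 1** *For every graph $G$ and every ordering, the following hold.*

*(a) If $\chi(G)\le3$, then some relaxed diagram of width at most $n$ has $F^{\ge}(D)=\chi(G)$.*

*(b) For every $\varepsilon>0$, some relaxed diagram of width at most $\lceil n/\varepsilon\rceil+1$ has $F^{\rm LP}(D)\ge\chi_f(G)-\varepsilon$.*

*Proof* For (a), the case $\chi(G)=1$ is trivial. Otherwise, let $w$ indicate the ends of an edge (with $M=1$) or the vertices of a cycle of odd length $\ell$ (with $M=(\ell-1)/2$).

For (b), linear programming duality gives weights $w^*\ge0$ with $w^*(V)=\chi_f(G)$ and $w^*(I)\le1$ for all independent sets $I$. Take $M=\lceil n/\varepsilon\rceil$ and $w=\lfloor Mw^*\rfloor$. Then $w(V)/M\ge\chi_f(G)-n/M$. □

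For larger widths, we choose between counting and treating a small subgraph exactly. The analysis follows the greedy covering argument of Lovász [11], stopped early.

**Theorem 1** *Let $W>n$ and $s=\min\{n,\log W\}$. For every graph $G$ on $n$ vertices and every ordering, there is a relaxed diagram $D$ of width at most $W$ with*
$$\chi(G)\le\big(1+\lceil\ln(n/s)\rceil\big)\,F^{\ge}(D).$$

*Proof* Let $h$ be the maximum of $|U|/\alpha(G[U])$ over all nonempty $U\subseteq V$. Apply Lemma 2 to the indicator of a maximizing set $U$, with $M=\alpha(G[U])$. This gives a diagram $D_1$ of width at most $n+1$ with $F^{\ge}(D_1)\ge\lceil h\rceil$.

Let $\ell=\lceil\ln(n/s)\rceil$. Starting from $G$, remove a maximum independent set $\lceil h\rceil\ell$ times, or until no vertex is left. Each step removes at least a $1/h$ fraction of the remaining vertices. The final set $R$ therefore has $|R|\le ne^{-\ell}\le s$.

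Let $D_2$ accept $X$ if and only if $X\cap R$ is independent. Its nodes need only record the selected vertices of $R$, so its width is at most $2^{|R|}\le W$. It is relaxed, and $F^{\ge}(D_2)\ge\chi(G[R])$. Hence
$$\chi(G)\le\lceil h\rceil\ell+\chi(G[R])\le(\ell+1)\max\{F^{\ge}(D_1),F^{\ge}(D_2)\}.\qquad□$$

These are existence results. Finding the diagrams, or checking that they are relaxed, involves independent set problems.

## 4 The Cost of Proving Optimality

One may ask whether Corollary 1(a) extends to more colors. It fails already for four.

**Theorem 2** *There is a constant $c>0$ with the following property. For every $k\ge4$ there are infinitely many graphs $G$ with $\chi(G)=k$ such that every relaxed diagram with $F(D)=k$ has width at least $2^{c|V|}$.*

As in the lower bounds for exact diagrams [6], we use an expander to make a small diagram accept a set that contains an edge. The additional task is to ensure that this single error makes the bound drop.

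*Proof* We first treat $k=4$. There is a constant $\gamma>0$ such that, for all large even $N$, some cubic graph $Q$ on $N$ vertices has at least $\gamma N$ edges across every bisection [5]. Replace each edge of $Q$ by a path of length 4. The resulting graph $H$ is bipartite, and has maximum degree 3 and girth at least 12. Write its edges as $e_i=\{a_i,b_i\}$ for $i=1,\dots,m$, where $m=6N$.

We obtain $G$ by adding the following to $H$:

- *Joints* $w_0,\dots,w_m$, and the edge $\{w_0,w_m\}$.
- For each $i$, two *switches* $s_i,s_i'$, and the edges $\{w_{i-1},s_i\}$ and $\{s_i',w_i\}$.
- For each $i$, a *bypass* $c_i$ adjacent to $w_{i-1}$, $w_i$, $s_i$, and $s_i'$.
- For each $i$ and each of $s_i,s_i'$, a path of length 2 to $a_i$ and a path of length 3 to $b_i$. The six internal vertices are new, and are called the *wires* of $i$.
- A vertex $z$ adjacent to all joints and all wires.

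The graph $G$ has $O(N)$ vertices.

*The graph is not 3-colorable.* Let $X$ be an independent set containing $z$. It contains no joint and no wire. If $c_i\notin X$, then $G-X$ has a $w_{i-1}$-$w_i$ path of length 2. If $c_i\in X$, then both switches of $i$ and at least one of $a_i,b_i$ are outside $X$, which gives such a path of length 6 or 8. These paths and the edge $\{w_0,w_m\}$ form a closed walk of odd length. So $G-X$ is not bipartite, and $\chi(G)\ge4$.

*Many edges cross some layer.* Fix an ordering, and choose $j$ such that $V_{<j}$ contains exactly half of the vertices of $Q$. At least $\gamma N$ edges of $H$ have one end in $V_{<j}$ and the other in $V_{\ge j}$. Define the distance between two edges as the least distance in $H$ between their ends. At most $1+4(2^6-1)<256$ edges lie within distance 5 of a given edge. We can therefore choose crossing edges $e_i$, $i\in K$, with pairwise distances at least 6 and $|K|\ge\gamma N/256$.

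Let $\Sigma$ be the set of vertices of $H$ at distance exactly 2 in $H$ from one of these edges. Define
$$X_0=\{z\}\cup\Sigma\cup\{c_i\mid i\in K\}\cup\{s_i,s_i'\mid i\notin K\}.$$
By the girth and distance conditions, $X_0$ is independent, and it contains neither an end of a chosen edge nor a neighbor of such an end.

*For each $i\in K$, the graph $G-(X_0\cup e_i)$ is bipartite.* For each index $l$ we define a *segment* of $G-X_0$. If $l\notin K$, it is the path $w_{l-1},c_l,w_l$. If $l\in K$, it is the subgraph induced by $w_{l-1},w_l,s_l,s_l',a_l,b_l$ and the wires of $l$. Every segment is bipartite. For $l\in K$, one side consists of the joints, the wires adjacent to a switch, and $b_l$. The segments and the edge $\{w_0,w_m\}$ form a ring.

For $l\in K$, the component of $H-\Sigma$ that contains $e_l$ is the tree formed by $a_l$, $b_l$, and their neighbors. For $l\notin K$, the wires of $l$ form pendant or isolated paths in $G-X_0$. Thus $G-X_0$ consists of the ring, trees attached to it at single vertices, and other components that are bipartite. Any odd cycle must lie in the ring and cross every segment from one joint to the other. In segment $i$, the vertices $a_i,b_i$ separate the two joints, which proves the claim.

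Taking $X_0\cup\{a_i\}$ and $\{b_i\}$ as color classes, we also see that $\chi(G)=4$.

*A narrow diagram has bound at most 3.* For $J\subseteq K$, let $I_J$ consist of $X_0$, the earlier end of $e_i$ for each $i\in J$, and the later end of $e_i$ for each $i\in K\setminus J$. Each $I_J$ is independent.

Let $D$ be relaxed and of width less than $2^{|K|}$. Then there are $J\ne J'$ such that $I_J\cap V_{<j}$ and $I_{J'}\cap V_{<j}$ lead from $r$ to the same node of layer $j$. By symmetry, assume that there is an $i\in J\setminus J'$. By Lemma 1, $D$ accepts
$$X=(I_J\cap V_{<j})\cup(I_{J'}\cap V_{\ge j}).$$
This set contains $X_0\cup e_i$. Its complement is thus a disjoint union of two independent sets, both of which are accepted. Hence $F(D)\le3$.

For $k>4$, take $N\ge k$ and add $k-4$ vertices that are adjacent to all other vertices. The chromatic number becomes $k$. The same argument, with each new vertex as a singleton class, gives $F(D)\le k-1$ for every relaxed diagram of width less than $2^{|K|}$. In all cases $|K|\ge c|V|$ for an absolute constant $c>0$. □

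## 5 Large Chromatic Number and Constant Bounds

Theorem 2 makes the bound drop by one. We next show that it can remain constant while the chromatic number grows. Throughout this section, $k\ge2$ and
$$\Delta=k\,2^{k+7}\ge1024.$$

**Theorem 3** *For every $n\ge\Delta^{14}$ there is a triangle-free graph $G$ with at most $n$ vertices, maximum degree less than $2\Delta$, and $\chi(G)>k$, such that every relaxed diagram with at most $\exp(n/\Delta^{14})$ nodes has $F(D)\le7$.*

The proof builds four paths in the diagram simultaneously, one block of layers at a time. These paths select disjoint sets and miss so few vertices that three independent sets can cover the rest.

### 5.1 Construction

We start from a graph that has large chromatic number but is locally 3-colorable. Such graphs are due to Erdős [8]. We include the standard argument because we need explicit parameters.

**Lemma 3** *For every $N\ge\Delta^4$ there is a graph $H$ on $N$ vertices with maximum degree at most $\Delta$ and $\chi(H)>2^k$, in which every set of at most $N/\Delta^3$ vertices induces a 3-colorable subgraph.*

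*Proof* Let $d=\Delta/8=16k2^k$. Consider a random graph on $2N$ vertices, with edges chosen independently with probability $d/N$. By Markov's inequality, it has more than $4dN$ edges with probability at most $1/2$.

Let $a=\lceil N/2^k\rceil\ge2$. An independent set of size $a$ exists with probability at most
$$\Big(\frac{2eN}{a}\Big)^a\exp\Big(-\frac{d\,a(a-1)}{2N}\Big)\le\big(2e\,2^ke^{-4k}\big)^a<\frac1{100}.$$

For $4\le s\le N/\Delta^3$, some set of $s$ vertices spans at least $3s/2$ edges with probability at most
$$\Big(\frac{2eN}{s}\Big)^s\Big(\frac{esd}{3N}\Big)^{3s/2}\le\big(2e^{5/2}\,24^{-3/2}\big)^s<4^{-s}.$$
These last probabilities sum to less than $1/100$.

Fix a graph for which none of these events occurs. Its degrees sum to at most $\Delta N$, so at least $N$ of its vertices have degree at most $\Delta$. Let $H$ be induced by $N$ of them. Then $\alpha(H)<N/2^k$, and so $\chi(H)>2^k$. Every nonempty induced subgraph with at most $N/\Delta^3$ vertices has a vertex of degree at most 2, so all such subgraphs are 3-colorable. □

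Let $N=\lceil n/\Delta\rceil$ and take $H$ from Lemma 3. We call its vertices *points*, and denote the set of points by $P$. Orient $H$ acyclically. The vertex set $V$ of $G$ is the set of oriented edges of $H$. Two of them are adjacent in $G$ if the head of one is the tail of the other.

Then $|V|\le\Delta N/2\le n$, and $G$ has maximum degree less than $2\Delta$. It is triangle-free, because a triangle in $G$ would correspond to a directed 3-cycle in $H$. The next bound is due to Harner and Entringer [9].

**Lemma 4** *We have $\chi(G)>k$.*

*Proof* Suppose that $G$ has a $k$-coloring. Assign to each point the set of colors of its outgoing edges. The color of an edge $(p,q)$ belongs to the set of $p$, but not to that of $q$. We obtain a coloring of $H$ with at most $2^k$ colors, a contradiction. □

Let $\Omega=\{0,1\}^P$, with the uniform probability measure $\mu$. Each *seed* $x\in\Omega$ defines an independent set of $G$:
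$$I(x)=\{(p,q)\in V\mid x_p=1,\ x_q=0\}.$$
Lastly, define the block size
$$b=\Big\lfloor\frac{N}{2\Delta^3}\Big\rfloor\ge\frac{n}{4\Delta^4}. \tag{2}$$
Any $b$ elements of $V$ have at most $N/\Delta^3$ ends in total, and these ends induce a 3-colorable subgraph of $H$.

### 5.2 Nodes with Many Seeds

We associate with each node a set of seeds that can be followed from it. Discarding nodes that few inputs reach is a familiar device for branching programs. Here we apply it to all *subsets* of the sets $I(x)$ at once, which is what lets us obtain a partition rather than a cover.

**Lemma 5** *Let $D$ be a relaxed diagram for $G$. There are sets $A(u)\subseteq\Omega$, one for each node $u$, such that:*

*(a) $A(r)\neq\emptyset$.*

*(b) Every nonempty $A(u)$ has $\mu(A(u))\ge1/|D|$.*

*(c) Let $u$ be in layer $j$, let $j'\ge j$, and let $x\in A(u)$. Every $Z\subseteq I(x)\cap V_{\ge j}\cap V_{<j'}$ leads from $u$ to a node $u'$ in layer $j'$ with $x\in A(u')$.*

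*Proof* Let $A_0(u)$ be the set of seeds $x$ for which some subset of $I(x)$ leads from $r$ to $u$. Then $A_0(r)=\Omega$.

Initialize $\Omega^*=\Omega$. As long as some node $u$ satisfies $0<\mu(A_0(u)\cap\Omega^*)<1/|D|$, remove $A_0(u)$ from $\Omega^*$. Each node is used at most once, so the total measure removed is less than 1. Upon termination, define $A(u)=A_0(u)\cap\Omega^*$. This gives (a) and (b).

For (c), let $Y\subseteq I(x)$ lead from $r$ to $u$. The set $Y\cup Z\subseteq I(x)$ is independent, so Lemma 1 gives a $u$-$t$ path that selects $Z$. Let $u'$ be its node in layer $j'$. Then $Y\cup Z$ leads from $r$ to $u'$, so $x\in A_0(u')$. Since $x\in\Omega^*$, we have $x\in A(u')$. □

### 5.3 Covering One Block

We use the bounded differences inequality [12]. It states that if flipping coordinate $p$ changes $g:\Omega\to\mathbb R$ by at most $c_p$, then for all $\tau\ge0$,
$$\mu(g\le\mathbb Eg-\tau)\le\exp\Big(-2\tau^2\Big/\sum_{p}c_p^2\Big). \tag{3}$$

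**Lemma 6** *Let $B\subseteq V$ with $1\le|B|\le b$, and let $A_1,\dots,A_4\subseteq\Omega$ each have measure at least $1/S$. There are seeds $x^i\in A_i$ and pairwise disjoint sets $Z_i\subseteq I(x^i)\cap B$, for $i=1,\dots,4$, whose union misses at most $4\sqrt{\Delta b\ln S}$ elements of $B$.*

*Proof* Choose $\varphi:P\to\{1,2,3\}$ such that the two ends of every edge in $B$ receive different values. Consider the matrix
$$C=\begin{pmatrix}0&0&0\\0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$
In any two of its columns, each of the four binary pairs occurs in exactly one row.

For a uniformly random seed $y$, define $y^1,\dots,y^4$ by $y^i_p=y_p\oplus C_{i,\varphi(p)}$. Each $y^i$ is uniformly distributed. For $(p,q)\in B$, exactly one $i$ has $(y^i_p,y^i_q)=(1,0)$. Therefore, for every $y$, the four sets $I(y^i)\cap B$ partition $B$.

For $\xi\in\Omega$, let $g_i(\xi)$ be the minimum, over $x\in A_i$, of the number of edges in $B$ that have an end at which $x$ and $\xi$ differ. Flipping $\xi_p$ changes $g_i$ by at most the number $c_p$ of edges in $B$ incident to $p$. Moreover,
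$$\sum_pc_p^2\le\Delta\sum_pc_p\le2\Delta b.$$
The function $g_i$ vanishes on $A_i$. Applying (3) with $\tau=\mathbb Eg_i$ gives
$$\frac1S\le\exp\Big(-\frac{(\mathbb Eg_i)^2}{\Delta b}\Big),$$
that is, $\mathbb Eg_i\le\sqrt{\Delta b\ln S}$. We can thus fix $y$ such that $\sum_ig_i(y^i)\le4\sqrt{\Delta b\ln S}$.

Let $x^i\in A_i$ attain the minimum in $g_i(y^i)$, and define
$$Z_i=I(x^i)\cap I(y^i)\cap B.$$
These sets are pairwise disjoint. An edge of $I(y^i)\cap B$ that is not in $Z_i$ has an end at which $x^i$ and $y^i$ differ. So at most $\sum_ig_i(y^i)$ elements of $B$ are missed. □

### 5.4 Completing the Partition

*Proof of Theorem 3* It remains to bound $F(D)$. Let $D$ be relaxed, with $\ln|D|\le n/\Delta^{14}$, and take the sets $A(u)$ from Lemma 5. Divide its ordering into blocks of $b$ consecutive vertices, of which the last may be shorter. By (2), there are at most $4\Delta^4$ blocks.

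We grow four paths from $r$. At the start of each block, they end in nodes $u_1,\dots,u_4$ whose sets $A(u_i)$ are nonempty. This holds initially by Lemma 5(a).

Let $B$ be the next block. By Lemma 5(b), we can apply Lemma 6 with $A_i=A(u_i)$ and $S=|D|$. By Lemma 5(c), path $i$ can be extended through the block so that it selects exactly $Z_i$. The set of its new end node contains $x^i$, so the invariant is maintained.

After the last block, all four paths are at $t$. They select pairwise disjoint accepted sets. The set $R$ of unselected vertices satisfies
$$|R|^2\le\big(16\Delta^4\big)^2\,\Delta b\ln|D|\le\frac{256\,n}{\Delta^5}\,b\le\frac{n}{4\Delta^4}\,b\le b^2,$$
where we used $\Delta\ge1024$ and (2).

Since $|R|\le b$, the ends of the edges in $R$ have a proper 3-coloring in $H$. Give each element of $R$ the color of its tail. Adjacent elements $(p,q)$ and $(q,q')$ then receive different colors. Thus $R$ splits into three independent sets, which $D$ accepts. Together with the four paths, they partition $V$ into at most seven accepted sets. □

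The theorem applies in particular to the iterative refinement procedure of [10]. That procedure starts with one node per layer, and each separated conflict adds at most $n$ nodes [10, Lemma 4]. For fixed $k\ge7$, it must therefore separate $2^{\Omega(n)}$ conflicts on these graphs before its lower bound reaches 8. This holds for every ordering and every rule for selecting conflicts or redirecting arcs.

## 6 The Worst-Case Ratio

We can now answer the question from the introduction. Let $\beta_W(G)$ be the maximum of $F(D)$ over all orderings and all relaxed diagrams $D$ for $G$ of width at most $W$. Define
$$\rho(n,W)=\max\Big\{\frac{\chi(G)}{\beta_W(G)}\ \Big|\ G\text{ has at most }n\text{ vertices}\Big\}.$$

**Theorem 4** *For all integers $n\ge1$ and $W$ with $n<W\le2^n$,*
$$\rho(n,W)=\Theta\Big(1+\log\frac{n}{\log W}\Big),$$
*with absolute implied constants. The same holds if $F$ is replaced by $F^{\ge}$, or if each graph comes with a prescribed ordering.*

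*Proof* Let $\sigma=n/\log W\ge1$. Theorem 1 gives $\rho(n,W)\le2+\ln\sigma$. It does so for $F^{\ge}$ and for every ordering.

For the lower bound, let $k=\lfloor(\log\sigma-99)/28\rfloor$. If $k<2$, then $\sigma$ is bounded by a constant and $\rho(n,W)\ge1$ suffices. Otherwise, $\Delta=k2^{k+7}\le2^{2k+7}$ satisfies
$$\Delta^{14}\le\sigma/2\le n.$$
Let $G$ be the graph of Theorem 3. A diagram for $G$ of width at most $W$ has at most $nW+1\le W^2$ nodes, and
$$\ln W^2\le2n/\sigma\le n/\Delta^{14}.$$
Hence $\beta_W(G)\le7$, and $\rho(n,W)\ge(k+1)/7=\Omega(1+\log\sigma)$. Using $F^{\ge}$ or prescribing the ordering can only decrease $\beta_W(G)$. □

It follows that a guarantee of any fixed factor, over all graphs with at most $n$ vertices and with $W>n$, requires width $2^{\Omega(n)}$.

## 7 Conclusion

We determined, up to a constant factor, how well relaxed decision diagrams of width greater than $n$ can bound the chromatic number in the worst case. Two simple diagrams achieve this guarantee: one counts the selected vertices in a subset, and the other is exact on a small subgraph. No other ordering or compilation method improves on it by more than a constant factor. Our constants are large, so the results describe asymptotic limits rather than the behavior on benchmark instances.

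We leave open the best constant in Theorem 3. A bound of 3 can be certified with linear width whenever it is valid, while a bound of 8 can require exponential size however large the chromatic number is. Theorem 2 shows that a bound of 4 can require exponential size on 4-chromatic graphs. We do not know whether this remains true for graphs of arbitrarily large chromatic number.
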